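# EXACT DEFINABLE RESIDUALS FOR POSSIBLY INFEASIBLE LINEAR PROGRAMS WITH EQUILIBRIUM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear program with equilibrium constraints (LPEC) whose underlying linear program is solvable can be regularized by penalizing a complementarity residual. We ask for which residuals a finite penalty parameter always yields a best point of least residual, whether or not the LPEC is feasible. We treat residuals that are continuous and semialgebraic or, more generally, continuous and definable in an o-minimal structure. Suppose that such a residual is positively homogeneous of degree one, or is the sum of a single function over two or more complementary pairs. We show that it is exact for all these LPECs if and only if its Hessian is negative semidefinite wherever the residual is twice continuously differentiable. Nothing is required at its kinks, and no Lipschitzian error bound need hold. When the condition fails, exactness fails on an open set of LPECs. For LPECs whose linear constraints define a bounded set, an arbitrary continuous definable residual has an exact increasing rescaling if and only if its Hessian is negative semidefinite on the tangent spaces of its regular level surfaces.

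**Key words.** Equilibrium constraints, infeasible problems, exact penalty, complementarity residuals, reverse convex sets, o-minimal structures.

**AMS subject classifications.** 90C33, 90C26, 03C64

## 1. Introduction.

The subject of this work is the linear program with equilibrium constraints

$$
\min_{x,y,w}\ c^Tx+d^Ty\quad\text{s. t.}\quad (x,y,w)\in S,\quad y^Tw=0, \tag{1.1}
$$

where

$$
S:=\{(x,y,w)\mid Ax+By\ge b,\ \ w=Nx+My-q,\ \ (x,y,w)\ge0\}. \tag{1.2}
$$

Here $x\in R^n$, $y,w\in R^m$, $b\in R^p$, and the other data have matching dimensions. We assume throughout that the underlying linear program is solvable, that is, $S$ is nonempty and the objective is bounded below on it. The LPEC itself may be infeasible. We call it *bounded* if $S$ is bounded.

A nonnegative function $Q(y,w)$ that vanishes precisely when $y^Tw=0$ gives the penalty problem

$$
\min_{(x,y,w)\in S}\ c^Tx+d^Ty+\alpha Q(y,w). \tag{1.3}
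$$

Mangasarian [17] took for $Q$ the natural residual $\phi(y,w):=e^T\min\{y,w\}$. He proved that one point solves (1.3) for all large $\alpha$, and that this point minimizes the objective over the minimizers of $\phi$ on $S$. His proof rests on the concavity of $\phi$, which places a solution at a vertex of $S$. Our question is: *which functions can take the place of $\phi$ in this result?*

For feasible LPECs any $Q$ that dominates a positive multiple of $\phi$ will do. This is not so for infeasible ones. Consider the constraints $y_1+y_2=2$, $w=(2,2)$, the objective $y_1$, and $Q=\|\min\{y,w\}\|_2$. The residual is least only at $y=(1,1)$. There the penalty function has derivative $1$ with respect to $y_1$ along $S$, so this point solves (1.3) for no $\alpha$.

We show that the deciding property is curvature at smooth points. A continuous definable residual that is positively homogeneous of degree one, or has the form $\sum_i\psi(y_i,w_i)$ with $m\ge2$, is exact for all LPECs if and only if its Hessian is negative semidefinite at those points. Such a residual can be far from concave. Its smooth pieces may meet in upward kinks along curved surfaces, and it need not be Lipschitz continuous. We also characterize the continuous definable residuals, of any form, that become exact for all bounded LPECs after an increasing rescaling.

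For feasible convex programs, Bertsekas [1] characterized exact penalties by their slope at zero violation. Exact penalties for feasible problems with equilibrium constraints are given in [15, 18], and for concave constraints in [14]. Necessary and sufficient conditions for exactness on a given feasible problem appear in [6, 11]. Friedlander and Tseng [9] characterize exact regularization of a given convex program, and Dai and Zhang [4] study optimization over points of least violation. Our conditions are on the residual alone and concern all problem data at once. The closest geometric results are those of Hillestad and Jacobsen [10] and Sen and Sherali [20] on polyhedral convex hulls of reverse convex sets, and Zangwill's study [22] of maxima of concave functions. Example 4.4 gives an exact residual that is not a finite maximum of concave functions, even locally, and that violates the usual error bound.

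In Section 2 we prove that a curvature condition at smooth points forces level sets to have polyhedral convex hulls. In Section 3 we derive from this two general exact penalty theorems, each with a converse. Section 4 contains the classification of LPEC residuals and applies it to the standard ones.

### 1.1. Notation and Background.

We write $e$ for a vector of ones and $t_+$ for $\max\{t,0\}$. The minimum of two vectors is taken componentwise. Closure, interior, boundary and convex hull are denoted by cl, int, bd and conv. A polytope is a nonempty bounded polyhedral set. Distances and diameters are measured in the $\infty$-norm.

A function $Q\ge0$ is *exact* for an objective $f$ on a set $S$ if there are $\bar z$ and $\alpha^0\ge0$ such that

$$
\bar z\in\arg\min_{z\in S}\ f(z)+\alpha Q(z)\qquad\forall\alpha\ge\alpha^0. \tag{1.4}
$$

By [17, Theorem 2.1] it suffices that the inclusion hold for a sequence of parameters increasing to infinity. By the same theorem, $\bar z$ then minimizes $Q$ on $S$ and minimizes $f$ on $\arg\min_SQ$. Writing $f+\alpha Q=(f+\alpha^0Q)+(\alpha-\alpha^0)Q$ shows that for $\alpha>\alpha^0$ the solutions of the penalty problem are exactly the points with these two properties. A *rescaling* is a continuous strictly increasing function $\theta:[0,\infty)\to[0,\infty)$ with $\theta(0)=0$.

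*Definable* means definable in a fixed o-minimal structure on the real field. The reader may substitute "semialgebraic", although real powers, exponentials and logarithms can also be admitted. Sets described by first-order formulas in definable sets are definable. We use the following facts [7, 21].

**(D1)** Given finitely many definable subsets of $R^k$ and definable functions on them, $R^k$ can be partitioned into finitely many connected definable *cells* so that each set is a union of cells and each function is $C^2$ on the open cells of its domain. The open cells have dense union, and the others have dimension less than $k$. The projections of the cells form such a partition of $R^{k-1}$. The cells over an open cell of $R^{k-1}$ are the graphs of finitely many $C^2$ functions $h_1<\dots<h_r$ and the open bands that these graphs bound.

**(D2)** A nonempty definable set $X$ satisfies $\dim(\operatorname{cl}X\setminus X)<\dim X=\dim\operatorname{cl}X$, and it is finite exactly when $\dim X=0$. For a definable map on $X$, the values whose fibers have dimension at least $j$ form a definable set of dimension at most $\dim X-j$.

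**(D3)** The finite members of a definable family of sets have bounded cardinality.

Throughout, $D\subset R^k$ is a polyhedral set with nonempty interior. Let $Q:D\to R$ be continuous and definable. A *smooth point* of $Q$ is a point of $\operatorname{int}D$ near which $Q$ is $C^2$. We call $Q$ *generically concave* if at every smooth point

$$
v^T\nabla^2Q(z)v\le0\qquad\forall v. \tag{1.5}
$$

We call it *generically quasiconcave* if at every smooth point with $\nabla Q(z)\ne0$

$$
\nabla Q(z)^Tv=0\ \Longrightarrow\ v^T\nabla^2Q(z)v\le0. \tag{1.6}
$$

The points at which either condition fails form an open set, so it suffices to test the conditions on a dense set of smooth points. Every continuous piecewise-linear function, convex or not, is generically concave.

Extend $Q$ by $+\infty$ outside $D$. A *critical value* is a value $Q(z)$ such that $0$ is a limiting subgradient [19] of $Q$ at $z$. The set $\Lambda$ of critical values is finite, as it is for every lower semicontinuous definable function [2, Corollary 9]. Adjoining free variables on which $Q$ does not depend changes neither $\Lambda$ nor the validity of (1.5) and (1.6).

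## 2. Level Sets with Polyhedral Convex Hulls.

In this section we show that (1.6), which says nothing about the nonsmooth points, nevertheless leaves a level set with only finitely many extreme points.

Call $\bar z$ a *bulge* of a closed set $E\subset R^k$ if near $\bar z$ we have $E=\{g\le0\}$ for a $C^2$ function $g$ such that, for some $v$,

$$
g(\bar z)=0,\qquad\nabla g(\bar z)\ne0,\qquad\nabla g(\bar z)^Tv=0,\qquad v^T\nabla^2g(\bar z)v>0. \tag{2.1}
$$

This is a condition on the second fundamental form of $\operatorname{bd}E$, so it does not depend on the choice of $g$ with nonzero gradient. Near a bulge, $\operatorname{bd}E$ is a hypersurface consisting of bulges. Hence by (D2):

**(B)** If $E$ and $Z$ are definable and $\dim Z\le k-2$, then every bulge of $E$ is a limit of bulges outside $\operatorname{cl}Z$.

LEMMA 2.1. **Sets without Bulges.** *Let $E\subset R^k$ be nonempty, compact, definable, equal to the closure of its interior, and without bulges. Then:*

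*(i) The image of $E$ under a linear map onto $R^j$, $j\ge1$, has the same properties.*

*(ii) $\operatorname{conv}E$ is a polytope.*

**Proof.** We may assume $k\ge2$. Write points as $(u,t)\in R^{k-1}\times R$, let $F$ be the projection of $E$ on $R^{k-1}$, and take a partition (D1) for $E$. Let $C\subset F$ be an open cell of $R^{k-1}$.

Since $E$ is compact, a band over $C$ that lies in $E$ is bounded by two graphs, and both lie in $E$. Since $E=\operatorname{cl}\operatorname{int}E$, a graph that lies in $E$ adjoins such a band. The part of $E$ over $C$ is therefore a nonempty finite union of disjoint slabs

$$
\{(u,t)\mid u\in C,\ \ell(u)\le t\le h(u)\}, \tag{2.2}
$$

where $\ell<h$ are bounded definable $C^2$ functions. Near the top of a slab $E=\{t-h(u)\le0\}$, and near its bottom $E=\{\ell(u)-t\le0\}$. The absence of bulges gives

$$
\nabla^2h\ \text{ and }\ -\nabla^2\ell\ \text{ are positive semidefinite on }C. \tag{2.3}
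$$

(i) The properties are preserved by invertible linear maps, so by induction it suffices to treat $F$. Only the absence of bulges needs proof. Suppose that $F$ has a bulge.

We first arrange that one slab lies over the whole inner side of the bulge. Let $Z$ be the set of points of $\operatorname{int}F$ that lie in no open cell. Then $\dim Z\le k-2$, and $\operatorname{cl}Z\cap\operatorname{bd}F$, being contained in $\operatorname{cl}Z\setminus Z$, has dimension at most $k-3$. By (B), applied in $R^{k-1}$, some bulge $\bar u$ lies outside $\operatorname{cl}Z$. Let $g$ describe $F$ near $\bar u$ as in (2.1). Choose a definable open neighborhood $U$ of $\bar u$, disjoint from $Z$, so that

$$
G:=U\cap\operatorname{int}F=\{u\in U\mid g(u)<0\}
$$

is connected and every point of $H:=U\cap\operatorname{bd}F=\{u\in U\mid g(u)=0\}$ satisfies (2.1) for some $v$. Being connected and covered by open cells, $G$ lies in a single open cell $C\subset F$. Fix a slab (2.2) over $C$.

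Next we extend $\ell$ and $h$ to $H$. Let $\Gamma$ be the graph of $(\ell,h)$ over $G$. For $u\in H$ take neighborhoods $U_j$ decreasing to $u$ with $G\cap U_j$ connected. The fiber of $\operatorname{cl}\Gamma$ over $u$ is the intersection of the decreasing compact connected sets $\operatorname{cl}\,(\ell,h)(G\cap U_j)$. It is thus nonempty and connected, and so is either one point or infinite. These fibers lie in $\operatorname{cl}\Gamma\setminus\Gamma$, which has dimension at most $k-2$. By (D2) they are single points except over a set of dimension at most $k-3$. Using (B) again, move $\bar u$ off the closure of this set and shrink $U$. Then $\ell$ and $h$ have limits from $G$ at all points of $H$, and so extend continuously to $G\cup H$.

Now let $v$ satisfy (2.1) at $\bar u$. For a small $\rho>0$ the segment with endpoints $\bar u\pm\rho v$ lies in $U$, and $g$ is positive at both endpoints. The same holds with $\bar u$ replaced by a nearby point $u\in G$. Hence $u$ lies on a segment whose endpoints are in $H$ and whose other points are in $G$. By (2.3), $h-\ell$ is convex on this segment. It is positive at $u$, so it is positive at an endpoint $u'\in H$.

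Choose $t'$ with $\ell(u')<t'<h(u')$. The set $E$ is closed, contains the slab and is contained in $F\times R$. It therefore coincides near $(u',t')$ with $\{(u,t)\mid g(u)\le0\}$. Thus $(u',t')$ is a bulge of $E$, a contradiction.

(ii) Let $k=2$. Every point of a slab is the midpoint of a nondegenerate segment in the slab. We use a vertical segment if $\ell(u)<t<h(u)$ and, by (2.3), a tangent segment otherwise. The extreme points of $\operatorname{conv}E$ belong to $E$, so they lie over the finitely many one-point cells of $R$, at most two over each.

For general $k$ let $\sigma(\xi):=\max_{z\in E}\xi^Tz$. If $\xi$ and $\eta$ are linearly independent, then by (i) and the planar case the image of $E$ under $z\mapsto(\xi^Tz,\eta^Tz)$ has a polygon as its convex hull. So $s\mapsto\sigma(\xi+s\eta)$ is piecewise linear.

It follows that $\nabla^2\sigma=0$ on the open cells of a partition (D1) for $\sigma$. On the $i$th open cell $\nabla\sigma$ is thus a constant $z^i$. A maximizer of $\xi^Tz$ on $E$ is a subgradient of $\sigma$ at $\xi$, so $z^i\in E$ and $\sigma(\xi)=\xi^Tz^i$ on that cell. Hence $\sigma(\xi)=\max_i\xi^Tz^i$ on a dense set, and by continuity everywhere. This means that $\operatorname{conv}E=\operatorname{conv}\{z^i\}$. □

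The idea of recognizing a polytope from its planar projections is due to Klee [12].

THEOREM 2.2. **Polyhedral Hull.** *Let $Q:D\to R$ be continuous, definable and generically quasiconcave. For every polytope $P\subset D$ and every $\tau\in R$, the convex hull of $E:=\{z\in P\mid Q(z)\le\tau\}$ is empty or a polytope.*

**Proof.** Assume that $k\ge2$ and $E\ne\emptyset$. For $0<\epsilon\le1$ define

$$
P_\epsilon:=\{z\in D\mid\operatorname{dist}(z,P)\le\epsilon\},\qquad
E_\epsilon:=\operatorname{cl}\{z\in\operatorname{int}P_\epsilon\mid Q(z)<\tau+\epsilon\}.
$$

The polytope $P_\epsilon$ has nonempty interior. So $E_\epsilon$ contains $E$, and it is compact, definable and equal to the closure of its interior.

Let $W$ consist of the points of $D$ that are not smooth points with nonzero gradient, and partition $W$ into cells. On each open cell $Q$ is constant, and the other cells have dimension at most $k-1$. By (D2), for all but finitely many $\epsilon$,

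$$
\dim\{z\in W\mid Q(z)=\tau+\epsilon\}\le k-2. \tag{2.4}
$$

Suppose that $E_\epsilon$ has a bulge for such an $\epsilon$. By (2.1), no nonempty relatively open set of bulges lies in a hyperplane. The finitely many facets of $P_\epsilon$ therefore cannot cover the bulges, and there is a bulge in $\operatorname{int}P_\epsilon$. At every such bulge $Q=\tau+\epsilon$. By (B) and (2.4), one of them lies outside $W$. Near this point $E_\epsilon=\{Q\le\tau+\epsilon\}$, and (2.1) contradicts (1.6).

By Lemma 2.1, $\operatorname{conv}E_\epsilon$ is a polytope for all but finitely many $\epsilon$. The sets of extreme points of these hulls form a definable family, so by (D3) the polytopes have at most $r$ vertices for some fixed $r$. List the vertices with repetitions, and let $\epsilon\downarrow0$ along a sequence on which they converge to $z^1,\dots,z^r$. The vertices lie in $E_\epsilon$, so their limits lie in $E$. Passing to the limit in $E\subset\operatorname{conv}E_\epsilon$ gives $E\subset\operatorname{conv}\{z^1,\dots,z^r\}$. □

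## 3. Characterization of Exact Penalties for Possibly Infeasible Problems.

The two theorems of this section make no reference to complementarity. They apply to any continuous definable measure of constraint violation. The first concerns the shape of its level sets.

THEOREM 3.1. **Exactness up to Rescaling.** *Let $Q:D\to[0,\infty)$ be continuous and definable, and let $\Lambda$ be its finite set of critical values. The following are equivalent:*

*(i) $Q$ is generically quasiconcave.*

*(ii) $Q$ is exact for every linear objective on every polytope $S\subset D$ with $\min_SQ\notin\Lambda$.*

*(iii) There is a rescaling $\theta$ such that $\theta\circ Q$ is exact for every linear objective on every polytope $S\subset D$.*

**Proof.** For a value $\tau$ of $Q$ let $\delta_\tau(z)$ be the distance from $z$ to $\{u\in D\mid Q(u)\le\tau\}$.

(i) ⟹ (ii). Let $f$ be linear, let $S\subset D$ be a polytope of diameter $r$, let $\tau:=\min_SQ$, and let $\bar f$ be the minimum of $f$ on $\arg\min_SQ$. Apply Theorem 2.2 to $Q(u)$, regarded as a function of $(z,u,s)$. It shows that the set

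$$
X:=\{(z,u,s)\mid z\in S,\ u\in D,\ \|z-u\|_\infty\le s\le r,\ Q(u)\le\tau\}
$$

has a polytope as its convex hull. The vertices belong to $X$. At a vertex with $s=0$ we have $z=u\in\arg\min_SQ$, and so $f(z)\ge\bar f$. Hence for some $\beta\ge0$ the linear inequality $f(z)+\beta s\ge\bar f$ holds at all vertices, and therefore on $X$. Since $\delta_\tau\le r$ on $S$, this gives

$$
f(z)+\beta\delta_\tau(z)\ge\bar f\qquad\forall z\in S. \tag{3.1}
$$

This holds whether or not $\tau$ is critical.

We claim that if $\tau\notin\Lambda$, then for some $\gamma>0$

$$
\delta_\tau(z)\le\gamma\,(Q(z)-\tau)\qquad\forall z\in S. \tag{3.2}
$$

The argument is the standard variational one. If (3.2) fails, there are $z^j\in S$ with $j^2(Q(z^j)-\tau)<\delta_\tau(z^j)\le r$. A subsequence converges to a point $z^*$ with $Q(z^*)=\tau$. Let $u^j$ minimize $(Q(u)-\tau)_++\|u-z^j\|_\infty/j$ on $D$. Comparison with $u=z^j$ gives $\|u^j-z^j\|_\infty<\delta_\tau(z^j)/j$. Hence $Q(u^j)>\tau$, and $u^j\to z^*$ along the subsequence.

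Thus $u^j$ is a local minimizer of $Q+\|\cdot-z^j\|_\infty/j$ on $D$. By Fermat's rule and the sum rule [19, 10.1 and 10.10], $Q$ has a limiting subgradient of 1-norm at most $1/j$ at $u^j$. So $0$ is a limiting subgradient at $z^*$, which contradicts $\tau\notin\Lambda$.

By (3.1) and (3.2), $f+\alpha Q\ge\bar f+\alpha\tau$ on $S$ for all $\alpha\ge\beta\gamma$. This is exactness.

(i) ⟹ (iii). For $\lambda\in\Lambda$, integers $j\ge1$ and $t\ge0$ let

$$
\omega_{\lambda j}(t):=\sup\{\delta_\lambda(z)\mid z\in D,\ \|z\|_\infty\le j,\ Q(z)\le\lambda+t\},
$$

with $\sup\emptyset:=0$. This function is bounded and nondecreasing. By compactness it tends to $\omega_{\lambda j}(0)=0$ as $t\downarrow0$. The average $\hat\omega_{\lambda j}(t):=\int_1^2\omega_{\lambda j}(st)\,ds$ has the same properties, is continuous, and is at least $\omega_{\lambda j}(t)$. Choose $\epsilon_{\lambda j}>0$ so small that the series in

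$$
\theta(t):=t+\sum_{\lambda\in\Lambda}\sum_{j\ge1}\epsilon_{\lambda j}\,\hat\omega_{\lambda j}\big((t-\lambda)_+\big) \tag{3.3}
$$

converges uniformly. Then $\theta$ is a rescaling.

Let $S$ and $\tau$ be as before, and let $z\in S$. If $\tau\notin\Lambda$, then $\theta(Q(z))-\theta(\tau)\ge Q(z)-\tau\ge\delta_\tau(z)/\gamma$. If $\tau\in\Lambda$ and $\|\cdot\|_\infty\le j$ on $S$, then $\theta(Q(z))-\theta(\tau)\ge\epsilon_{\tau j}\delta_\tau(z)$. In both cases (3.1) gives exactness.

(ii) ⟹ (i) and (iii) ⟹ (i). Let $\theta$ be the identity in the first case and the given rescaling in the second. Suppose that (1.6) fails. It then fails on a nonempty open set on which $\nabla Q\ne0$, and the values of $Q$ on this set include an interval. A monotone function is differentiable almost everywhere. So (1.6) fails, with some vector $v$, at a point $\hat z$ such that $Q(\hat z)\notin\Lambda$ and $\theta$ has a finite derivative at $Q(\hat z)$.

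For small $\rho>0$, $\hat z$ is the only minimizer of $Q$ on the segment

$$
S:=\{\hat z+sv\mid -\rho\le s\le\rho\}\subset\operatorname{int}D. \tag{3.4}
$$

It is thus the only candidate for $\bar z$ in (1.4). For $f(z):=v^Tz$, however, the derivative of $f+\alpha\,\theta\circ Q$ at $\hat z$ along $v$ is $v^Tv\ne0$ for every $\alpha$. So $\theta\circ Q$ is not exact. □

Under the stronger condition (1.5) there are no exceptional levels and $S$ may be unbounded. A finite set, independent of the objective, then takes over the role that the vertices play in [17].

THEOREM 3.2. **Finitely Many Candidate Solutions.** *Let $Q:D\to[0,\infty)$ be continuous and definable. The following are equivalent:*

*(i) $Q$ is generically concave.*

*(ii) Every nonempty polyhedral set $S\subset D$ has a finite subset $V$ with the following property. If $f$ is linear, $\alpha>0$, and $f+\alpha Q$ is bounded below on $S$, then a point of $V$ minimizes $f+\alpha Q$ on $S$.*

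*In that case $Q$ is exact on $S$ for every linear $f$ such that $f+\alpha Q$ is bounded below on $S$ for some $\alpha\ge0$.*

**Proof.** (i) ⟹ (ii). By splitting $S$ along the orthants and changing signs of variables, we may assume $S\subset R^k_+$. Let

$$
\mu(\xi):=\inf_{z\in S}\ Q(z)+\xi^Tz,\qquad K:=\{\xi\mid\mu(\xi)>-\infty\}.
$$

Then $0\in K$ and $K+R^k_+\subset K$. Let $\xi\in\operatorname{int}K$ and choose $\epsilon>0$ with $\xi-2\epsilon e\in K$. If $\|\eta-\xi\|_\infty\le\epsilon$, then

$$
Q(z)+\eta^Tz\ge\mu(\xi-2\epsilon e)+\epsilon e^Tz\qquad\forall z\in S.
$$

Since $\mu(\eta)$ is bounded above for these $\eta$, their infima are all attained in one polytope $P=\{z\in S\mid e^Tz\le r\}$.

The function $Q(z)-t$ is generically concave on $D\times R$. By Theorem 2.2 the set

$$
\{(z,t)\mid z\in P,\ 0\le t\le\max\nolimits_PQ,\ Q(z)-t\le0\}
$$

has a polytope as its convex hull, and $\mu(\eta)$ is the minimum of $t+\eta^Tz$ on it. So near each point of $\operatorname{int}K$, $\mu$ is a minimum of finitely many affine functions.

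Take a partition (D1) for $\mu$ on $\operatorname{int}K$. On each open cell $\nabla\mu$ is constant, by what was just shown. Let $V$ be the finite set of these constants. A minimizer for $\xi$ is a supergradient of $\mu$ at $\xi$, so it equals $\nabla\mu(\xi)$ when $\xi$ is in an open cell. Hence $V\subset S$, and

$$
Q(z)+\xi^Tz\ge\min_{v\in V}\ Q(v)+\xi^Tv\qquad\forall z\in S \tag{3.5}
$$

for all $\xi$ in a dense subset of $\operatorname{int}K$. The set of $\xi$ satisfying (3.5) is closed. Every $\xi\in K$ is the limit of the points $\xi+\epsilon e\in\operatorname{int}K$, so (3.5) holds on $K$. Taking $\xi=\nabla f/\alpha$ gives (ii).

(ii) ⟹ (i). If (1.5) fails, $Q$ is smooth and strictly convex on some segment. Each of the infinitely many points of that segment is the only minimizer on it of $f+Q$ for some linear $f$.

For the last assertion, $f+\alpha Q$ is bounded below for all large $\alpha$ because $Q\ge0$. One point of $V$ is then a minimizer for a sequence of parameters increasing to infinity, and [17, Theorem 2.1] applies. □

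## 4. LPEC Residuals.

From now on a *residual for $m$ pairs* is a continuous definable function $Q:R^{2m}_+\to[0,\infty)$ that vanishes precisely when $y^Tw=0$. It is exact for an LPEC if (1.4) holds for the problem (1.3). In the statements below $m$ is fixed, while $n$, $p$ and the data are arbitrary, subject to solvability of the underlying linear program. We begin with residuals of arbitrary form.

THEOREM 4.1. **General Residuals.** *Let $Q$ be a residual for $m$ pairs.*

*(i) If $Q$ is generically quasiconcave, it is exact for every bounded LPEC whose least residual is not one of the finitely many critical values of $Q$. Moreover, for some rescaling $\theta$, $\theta\circ Q$ is exact for all bounded LPECs.*

*(ii) If $Q$ is not generically quasiconcave, there is a nonempty open set of data $(A,B,N,M,b,q,c,d)$, with $n=m$ and $p=2m+1$, for which the LPEC is bounded and infeasible and $Q$ is not exact. Moreover, no rescaling of $Q$ is exact for all bounded infeasible LPECs.*

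*(iii) Suppose that $Q$ has no positive critical value. Then $Q$ is exact for all bounded LPECs if and only if it is generically quasiconcave and dominates a positive multiple of $\phi$ on each bounded subset of $R^{2m}_+$.*

**Proof.**

(i) Apply Theorem 3.1 with $D=R^n\times R^{2m}_+$. The functions $\omega_{\lambda j}$ are unaffected by the variables $x$, so one rescaling (3.3) serves for all $n$.

(ii) Take $n=m$, $N=I$, $M=0$ and $q=0$, so that $w=x$. Every polytope in $R^{2m}_+$, with any linear objective, then arises from an LPEC. The segment (3.4) lies in the interior of $R^{2m}_+$, so its LPEC is infeasible. This proves the assertion about rescalings.

Next choose a segment (3.4) consisting of smooth points, with $Q>Q(\hat z)$ at both endpoints. Complete it to a $2m$-dimensional simplex by adding vertices close to one endpoint. If they are close enough, the simplex consists of smooth points and $Q>Q(\hat z)$ at all its vertices. Let $Ax+By\ge b$ be its $2m+1$ facet inequalities, and choose an objective $f$ with distinct values at the vertices.

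For all nearby data $S$ is a simplex with nearby vertices, and three properties persist:

- At every point of $S$, $(y,w)$ is a smooth point of $Q$. In particular $(y,w)>0$, and the LPEC is infeasible.
- No vertex minimizes $Q$ on $S$.
- The objective has distinct values at the vertices.

Suppose that $\bar z$ satisfies (1.4) for such data. It minimizes $Q$, so it lies in the relative interior of a face of positive dimension. The vector $\nabla f+\alpha\nabla Q(\bar z)$ is orthogonal to that face for all large $\alpha$. Hence so is $\nabla f$, and $f$ is constant on the face. This contradicts the third property.

(iii) Suppose that both conditions hold. A bounded infeasible LPEC has positive least residual, so (i) applies. For a bounded feasible LPEC with optimal value $\bar f$, [17, Theorem 3.1] gives $f+\alpha^0\phi\ge\bar f$ on $S$ for some $\alpha^0\ge0$. Hence $f+\alpha Q\ge\bar f$ on $S$ for large $\alpha$, which is exactness.

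Conversely, the first condition is necessary by (ii). For the second, split the box $0\le y,w\le re$ into $2^m$ polytopes according to the signs of $y_i-w_i$. On each of them $-\phi$ is a linear objective that vanishes at all complementary points, among them the origin. Exactness gives $\alpha Q-\phi\ge0$ there for large $\alpha$. □

For the two forms that residuals usually take, (1.6) implies (1.5), and the classification holds without boundedness or exceptional levels. This is our main result.

THEOREM 4.2. **Classification of Exact Residuals.** *Let $Q$ be a residual for $m$ pairs of one of the following kinds:*

*(a) $Q(y,w)=\sum_{i=1}^m\psi(y_i,w_i)$, where $m\ge2$ and $\psi$ is a residual for one pair.*

*(b) $Q$ is positively homogeneous of degree one.*

*Then the following are equivalent:*

*(i) $Q$ is generically concave. In case (a) this means that $\psi$ is generically concave.*

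*(ii) Every nonempty set (1.2) has a finite subset that contains a solution of (1.3) for all $c$, $d$ and $\alpha>0$ for which (1.3) is bounded below.*

*(iii) $Q$ is exact for every LPEC.*

*(iv) The data with $n=m$ and $p=2m+1$ of the bounded infeasible LPECs for which $Q$ is not exact form a set with empty interior.*

*(v) Some rescaling of $Q$ is exact for every bounded infeasible LPEC.*

**Proof.** In case (a), $\nabla^2Q$ is block diagonal with blocks $\nabla^2\psi(y_i,w_i)$ on a dense open set, which justifies the second sentence of (i). Theorem 3.2 and its proof give (i) ⟹ (ii) ⟹ (iii), and (iii) plainly implies (iv) and (v). By Theorem 4.1(ii), each of (iv) and (v) implies that $Q$ is generically quasiconcave. It remains to show that a failure of (1.5) produces a failure of (1.6).

(a) Let $v^T\nabla^2\psi(z)v>0$ at a smooth point $z\in R^2$. This inequality holds on a neighborhood, on which $\nabla\psi$ cannot vanish identically. So we may assume $\nabla\psi(z)\ne0$. Listing the variables by pairs, (1.6) fails for $Q$ at $(z,\dots,z)$ in the direction $(v,-v,0,\dots,0)$.

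(b) Let $v^T\nabla^2Q(z)v>0$ at a smooth point $z$. Since $z>0$ we have $Q(z)>0$. Euler's identities give $\nabla Q(z)^Tz=Q(z)$ and $\nabla^2Q(z)z=0$. Hence $\nabla Q(z)\ne0$, and (1.6) fails in the direction $v-\big(\nabla Q(z)^Tv/Q(z)\big)z$. □

Step (a) is a simple relative of the results of Debreu and Koopmans [5] on additively decomposed quasiconvex functions.

We now test some familiar residuals. Let $\psi_{FB}(s,t):=s+t-\sqrt{s^2+t^2}$ be the Fischer–Burmeister function [8].

COROLLARY 4.3. **Standard Residuals.** *Let $m\ge2$, and let "exact" mean exact for every LPEC.*

*(i) The sum $\sum_i\psi(y_i,w_i)$ is exact if $\psi$ is obtained from concave residuals and piecewise-linear residuals by finitely many sums, maxima and minima. This includes $\psi_{FB}$ and $\sqrt{st}$.*

*(ii) The sum is not exact for $\psi=st$, for $\psi=\psi_{FB}^2$, or for the function $\psi=\lambda\psi_{FB}+(1-\lambda)st$, $0<\lambda<1$, of [3].*

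*(iii) Let $\psi(s,t)=\zeta(s)+\zeta(t)-\zeta(|s-t|)$, as in [16], with $\zeta$ a definable rescaling. The sum is exact if and only if $\zeta$ is piecewise linear.*

*(iv) For a definable norm $\nu$, the residual $\nu(\min\{y,w\})$ is exact if and only if $\nu$ is piecewise linear on $R^m_+$. Among the $r$-norms, only the $1$-norm and the $\infty$-norm give exact residuals.*

*(v) The residual $\sqrt{y^Tw}$ is not exact.*

**Proof.** We check condition (i) of Theorem 4.2 in each case.

(i) Sums preserve (1.5). So do maxima and minima, because on a dense open set the maximum or minimum of two continuous functions agrees locally with one of them.

(ii) Each of these functions has a positive second derivative along the ray $s=t>0$.

(iii) If $\zeta$ is piecewise linear, so is $\psi$. Conversely, for all but finitely many $r>0$ the function $\zeta$ is $C^2$ near $r$ and $2r$. At $(s,t)=(2r,r)$ we have $\psi_{tt}=0$ and $\psi_{st}=\zeta''(r)$. Semidefiniteness forces $\zeta''(r)=0$.

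(iv) If $\nu$ is piecewise linear on $R^m_+$, the residual is piecewise linear. Conversely, for $0<y<w$ the residual equals the convex function $\nu(y)$. So (1.5) makes $\nu$ affine on each open cell of a partition (D1) of $R^m_+$. By convexity and continuity, $\nu$ is on $R^m_+$ the maximum of these finitely many affine functions.

(v) The residual is smooth for $y,w>0$, and on $y=w$ it equals $\|y\|_2$, which has directions of positive curvature. □

The function of [3], every norm of $\min\{y,w\}$, and $\sqrt{y^Tw}$ all give residuals that dominate a positive multiple of $\phi$. They are therefore exact for every feasible LPEC, and only infeasible problems tell them apart.

Exactness is usually derived from an error bound. The next example shows that Theorem 4.2 cannot be obtained in this way, and that it does not extend to convex quadratic objectives.

EXAMPLE 4.4. **Exactness without an Error Bound.** For $s,t\ge0$ put $a:=s-1$ and $u:=t-1-a^2$, and define

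$$
\begin{aligned}
\kappa&:=\max\{0,\ a^2u-2u^2,\ u-a^2/20\},\\
\chi&:=\max\big\{\min\{s,t,1\},\ 3-4\|(s-1,t-1)\|_\infty\big\},\\
\psi&:=\min\{\chi,\ 1+\kappa\}.
\end{aligned}
$$

Then $\psi$ is a piecewise polynomial residual for one pair. We check that it is generically concave.

If $\|(s-1,t-1)\|_\infty\ge1/2$, then $\chi\le1$ and $\psi=\chi$ is piecewise linear. Elsewhere $a^2\le1/4$. The first and third entries of $\kappa$ are concave in $(s,t)$. Where the second entry is strictly largest we have $u>0$ and $u-a^2/20<a^2u\le u/4$, so $u<a^2/15$. Its Hessian in $(s,t)$ is

$$
\begin{bmatrix}10u-26a^2&10a\\10a&-4\end{bmatrix}.
$$

The determinant is $4a^2-40u>0$, so this matrix is negative definite. By Theorem 3.2, $\sum_i\psi(y_i,w_i)$ is exact for every LPEC and every $m$.

Now let $m=1$, write $(y,w)=(s,t)$, and let $(s,t)$ range over the square $\|(s-1,t-1)\|_\infty\le1/4$. There $\chi\ge2$ and $\kappa\le1/4$, so $\psi=1+\kappa$. The least residual is $1$, and it is attained exactly where $u\le0$. On that set the convex quadratic objective $-u$ has minimum $0$. But on the curve $u=a^2/20$,

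$$
-u+\alpha(\psi-1)=-\frac{a^2}{20}+\frac{9\alpha a^4}{200},
$$

which for each $\alpha$ is negative at small $a\ne0$. So $\psi$ is not exact for this objective. In particular, no bound $\operatorname{dist}(z,\arg\min\psi)\le\gamma(\psi(z)-1)$ holds on the square, since such a bound would give exactness for every Lipschitz objective.

Nor is $\kappa$ a maximum of finitely many concave functions near $(1,1)$. If it were, one of them, say $\kappa_1\le\kappa$, would equal $\kappa$ at a sequence of points on $u=a^2/40$ with $0\ne a\to0$. At these points $\kappa$ is smooth and positive, and $\nabla\kappa$ is a supergradient of $\kappa_1$. Both $\kappa$ and $\nabla\kappa$ tend to zero along the sequence. The supergradient inequality then gives $\kappa_1\le0$ in the limit, a contradiction.

REMARK 4.5. *Neither definability nor the exclusion of critical values can be dropped. Let $m=1$ and consider the LPEC with $1\le y=w\le2$ and objective $-y$. If $\zeta$ is a rescaling with right derivative zero at $1$, then $\zeta(\min\{y,w\})$ is not exact for this LPEC. The choice $\zeta(r)=1+(r-1)^3$ gives a definable, generically quasiconcave residual whose least value here is critical. Alternatively, let $\zeta(r)=r$ on $[0,1]$, and let $\zeta$ interpolate $1+(r-1)^2$ linearly between the points $r=1+2^j$, $j$ any integer. The resulting penalty is locally Lipschitz and has zero Hessian at all smooth points, but it is not definable.*

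REMARK 4.6. *Rescaling a definable function near a critical value, as in (3.3), is the idea behind the Kurdyka–Łojasiewicz inequality [13]. The rescaling (3.3) is not claimed to be definable.*

## 5. Summary and Future Work.

We have determined which continuous definable residuals, summed over two or more pairs or positively homogeneous of degree one, are exact for every LPEC with a solvable underlying linear program. They are the ones with no direction of positive curvature at any smooth point. Every other residual of these kinds fails on an open set of infeasible problems, and no increasing rescaling makes it exact for all of them. For continuous definable residuals of arbitrary form and bounded LPECs, the same condition along level surfaces characterizes exactness up to rescaling.

Two questions are left open. The first is which residuals are exact for all convex quadratic objectives, a class that excludes the residual of Example 4.4. The second is computational. The finite successive linearization algorithm of [17] uses supergradients, which a generically concave residual need not have, and it would be useful to have a finite method that works instead with the candidate set of Theorem 3.2.
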